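# Learning the Solutions of Vertex Deletion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Downey, Evans and Fellows proposed learning the vertex sets that solve a problem on a hidden graph, and suggested that the $W$ hierarchy might show where polynomial-time learnability ends. We prove three results on this question. The model is exact learning by extended equivalence and membership queries, and the concept is the family of all solutions, of any size.

(1) One algorithm learns every upward closed family on $n$ vertices in time $n^{O(d)}$. The parameter $d$ is the degree of certain polynomial calculus derivations which certify that solutions are solutions.

(2) We bound $d$ by a constant for many standard problems. Thus the odd cycle transversals, vertex multicuts, chordal deletion sets and interval deletion sets of an arbitrary hidden graph are learnable in polynomial time. So are the feedback vertex sets of an arbitrary hidden digraph, and the solutions of a $W[P]$-complete problem.

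(3) Assuming that Boolean formulas are not learnable, which holds if factoring Blum integers is hard, we obtain two dichotomies for multigraphs. Group feedback vertex sets are learnable exactly when every group element has order at most 2. The sets that hit all minors consisting of $c$ parallel edges are learnable exactly when $c\le 2$. The problems on both sides are fixed-parameter tractable.

## 1. Introduction

A Teacher holds a graph on a known vertex set. A Learner must find out which vertex sets solve a given problem on it, for instance which sets leave a bipartite graph when deleted. Downey, Evans and Fellows [9] called for a theory of such learning problems. They expected learnability to depend on how hard a solution is to check, and proposed to look for its boundary between $W[1]$ and $W[2]$. Four earlier results set the scene.

(1) The independent sets, vertex covers and dominating sets of a graph are learnable in polynomial time [5], [9].

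(2) An upward closed family is learnable in time polynomial in $n$ and the number of its minimal obstructions [1]. The examples in (1) have few obstructions, namely edges or closed neighborhoods.

(3) When the variables are the *edges* of a hidden network, two-terminal connectivity is learnable [17]. More generally, so are the ports of binary matroids [7].

(4) Boolean formulas are not learnable in polynomial time, even with membership queries, if quadratic residuosity, inverting RSA, or factoring Blum integers is hard [2].

The positive results do not reach a problem such as Odd Cycle Transversal. There can be exponentially many induced odd cycles, so the Learner cannot list the obstructions. Nor can it recover the graph: all cycles through the same odd set of vertices have the same transversals.

Our Learner instead collects the low-degree *equations* that the obstructions satisfy, and its hypothesis searches for a proof from those equations. The degree needed is the *proof degree* of the concept (Definition 2). We write EE+M learnable for exactly learnable in polynomial time by extended equivalence and membership queries.

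**Theorem 1.** *There is a deterministic algorithm that, given $n$ and $d$, exactly learns every upward closed concept on $n$ vertices of proof degree at most $d$. It runs in time $n^{O(d)}$ and makes at most $2D+1$ extended equivalence queries and $nD$ membership queries, where $D=\sum_{i\le d}\binom ni$.*

The algorithm is not told which problem it is learning. The problems named below are defined in §2.

**Theorem 2.** *The following concepts have proof degree at most 4, and so are EE+M learnable:*

*(a) the $\Gamma$-feedback sets of a multigraph, for any group $\Gamma$ in which every element has order at most 2, and in particular odd cycle transversals and subset feedback vertex sets;*

*(b) the feedback vertex sets of a digraph;*

*(c) the vertex multicuts of an undirected graph or of an acyclic digraph;*

*(d) the generating sets of a binary operation.*

*In (a) and (b) the proof degree is at most 2, so $O(n^2)$ equivalence queries and $O(n^3)$ membership queries suffice.*

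The next theorem covers a whole family of hereditary graph classes. A *thread family* is an infinite sequence of graphs obtained by lengthening one path (Definition 3).

**Theorem 3.** *Let $\Pi$ be a fixed graph class defined by excluding, as induced subgraphs, finitely many graphs and finitely many thread families. Then the $\Pi$-deletion sets of an arbitrary graph are EE+M learnable. This applies to chordal, interval, proper interval and distance-hereditary graphs.*

Problems only slightly different from these are as hard to learn as formulas.

**Theorem 4.** *If any one of the following is EE+M learnable, then so are polynomial-size Boolean formulas:*

*(a) the $\Gamma$-feedback sets of a multigraph, for a fixed group $\Gamma$ having an element of order greater than 2;*

*(b) the $\theta_c$-hitting sets of a multigraph, for a fixed $c\ge3$;*

*(c) the subset feedback vertex sets of a digraph with marked arcs;*

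*(d) the variable deletion sets of a 2-CNF formula;*

*(e) the vertex multicuts of a digraph.*

**Theorem 5.** *Assume that polynomial-size Boolean formulas are not EE+M learnable. Then, for hidden multigraphs, the $\Gamma$-feedback sets are EE+M learnable if and only if every element of $\Gamma$ has order at most 2, and the $\theta_c$-hitting sets are EE+M learnable if and only if $c\le2$.*

Finding a solution of size $k$ is fixed-parameter tractable for problems (a)–(d) of Theorem 4 [8], [12], [4], [15]. It is $W[P]$-complete for problem (d) of Theorem 2 [10, Chapter 3]. So, under the assumption of Theorem 5, the boundary of EE+M learnability does not follow the $W$ hierarchy, and it passes through $FPT$. The idea in [9] that the complexity of checking matters survives with a different measure: in both dichotomies, the learnable cases are exactly those of bounded proof degree.

Some ingredients are borrowed. Learning a subspace by successive corrections is the closure algorithm, and our use of two subspaces resembles the nested differences of [11]. The proof system and its proof search are from [6]. Pudlák and Sgall [16] used such derivations as a model of monotone computation, and Juba [13] used them to reason from premises learned implicitly from random examples. Theorem 4 rests on Barrington's theorem [3] and on the device, used in [2], of forcing the copies of a variable to agree.

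## 2. Preliminaries and Overview

### The Learning Model

A *concept* is a family of subsets of a known $n$-element set $V$. Its members are called *solutions*. A membership query asks whether a given set is a solution. An extended equivalence query presents a Boolean circuit, and the Teacher either confirms that it decides the concept or returns any set on which it errs. Such a counterexample is *positive* if it is a solution and *negative* otherwise. Everything except $V$ is hidden, including any edges, labels and terminals.

All our concepts are *upward closed*: supersets of solutions are solutions.

**Definition 1.** An *obstruction* is an inclusion-minimal set $O\subseteq V$ such that $V\setminus O$ is not a solution.

A set is a solution if and only if it meets every obstruction. Given a non-solution $X$, an obstruction disjoint from $X$ can be found with at most $n$ membership queries. Try each vertex in turn, add it to $X$ if the result is still a non-solution, and finally take the complement.

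### The Problems

In each case we say when $X\subseteq V$ is a solution. Every vertex may be deleted.

*$\Gamma$-feedback sets.* Each edge of a multigraph $G$ has an orientation and a label in the group $\Gamma$. Traversing an edge backwards contributes the inverse label. A cycle is *null* if the product along it is the identity. Loops and pairs of parallel edges count as cycles. We require that all cycles of $G-X$ be null.

*Feedback vertex sets of a digraph.* We require that $G-X$ have no directed cycle. In the *subset* version some arcs are marked, and only directed cycles through a marked arc are forbidden. The undirected subset version is defined likewise, with marked edges.

*Vertex multicuts.* The instance includes a set of *requests* $(a,b)$ with $a\ne b$. We require that $G-X$ have no path from $a$ to $b$ for any request.

*$\Pi$-deletion sets.* For a simple graph $G$, we require that $G-X\in\Pi$.

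*$\theta_c$-hitting sets.* Let $\theta_c$ consist of two vertices joined by $c$ edges. For a loopless multigraph $G$, we require that $G-X$ have no $\theta_c$ minor.

*Variable deletion sets.* Here $V$ is the set of variables of a 2-CNF formula. We require that the clauses with no variable in $X$ be simultaneously satisfiable.

*Generating sets.* For an operation $\circ:V\times V\to V$, we require that the closure of $X$ under $\circ$ be $V$.

### Proof Degree

All polynomials are multilinear over $\mathbb F_2$ in variables $x_v$, $v\in V$, and products are reduced by $x_v^2=x_v$. We write $p(S)$ for the value of $p$ at the indicator vector of $S$, and $x_A$ for $\prod_{v\in A}x_v$. Fix $d\ge1$. Let $P$ be the space of polynomials of degree at most $d$. It has dimension $D$.

For a subspace $F\subseteq P$ and a set $X\subseteq V$, let $\langle F,X\rangle$ be the smallest subspace of $P$ that

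- contains $F$ and every $x_v$ with $v\in X$, and
- contains $x_up$ for all $u\in V$ whenever it contains a polynomial $p$ of degree less than $d$.

These are the consequences, in degree $d$ polynomial calculus, of the equations in $F$ and the equations $x_v=0$ for $v\in X$.

**Lemma 1.**

*(1) A basis of $\langle F,X\rangle$ can be computed from $X$ and a basis of $F$ in time polynomial in $D$.*

*(2) If $S$ is disjoint from $X$ and every member of $F$ vanishes at $S$, then every member of $\langle F,X\rangle$ vanishes at $S$.*

*(3) If every monomial of $p\in P$ contains a variable from $X$, then $p\in\langle F,X\rangle$.*

**Proof.** For (1), use Gaussian elimination to find a basis of the part of the current space that has degree less than $d$. Add its products with all variables, and repeat. The dimension can grow at most $D$ times. For (2), the generators vanish at $S$, and sums and multiples preserve this. For (3), build each monomial from its variable in $X$. □

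For a given concept, let $I\subseteq P$ be the space of polynomials that vanish at every obstruction.

**Definition 2.** A *detector* for an obstruction $O$ is a polynomial $s\in P$ such that $s(O)=1$ and $s\in\langle I,X\rangle$ for every solution $X$. The *proof degree* of the concept is the least $d\ge1$ for which every obstruction has a detector.

A detector in degree $d$ remains one in every larger degree. By Lemma 1(3), $x_O$ is a detector for $O$ whenever $|O|\le d$. The point of the definition is that large obstructions can have detectors of small degree. For odd cycle transversals, the number of induced edges modulo 2 will serve.

## 3. To Learn Solutions Learn Equations

**Proof of Theorem 1.** Let $T$ be the intersection of the spaces $\langle I,X\rangle$ over all solutions $X$, with $T=P$ if there are none. Every detector lies in $T$.

The Learner keeps two subspaces $F$ and $K$ of $P$, both initially equal to $P$. It maintains the invariants
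$$I\subseteq F,\qquad T\subseteq K.$$
In each round it presents the hypothesis
$$\text{accept }X\iff K\subseteq\langle F,X\rangle .$$
By Lemma 1(1), a circuit for this test can be written in time $n^{O(d)}$.

*Positive counterexample.* Here $X$ is a solution and $K\not\subseteq\langle F,X\rangle$. The Learner replaces $K$ by $K\cap\langle F,X\rangle$, which lowers its dimension. The invariant is kept because
$$T\subseteq\langle I,X\rangle\subseteq\langle F,X\rangle .$$

*Negative counterexample.* Here $X$ is not a solution and $K\subseteq\langle F,X\rangle$. The Learner finds an obstruction $O$ disjoint from $X$, and replaces $F$ by $\{p\in F:p(O)=0\}$. This space still contains $I$.

We claim that the dimension of $F$ has dropped. Let $s$ be a detector for $O$. Before the update,
$$s\in T\subseteq K\subseteq\langle F,X\rangle .$$
If every member of $F$ had vanished at $O$, Lemma 1(2) would give $s(O)=0$. But $s(O)=1$, which proves the claim.

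So there are at most $D$ counterexamples of each kind before a hypothesis is confirmed. Each negative one costs at most $n$ membership queries. □

The value of $d$ need not be supplied. The Learner can try $d=1,2,\dots$, abandoning a value as soon as a negative counterexample leaves $F$ unchanged. This never happens once $d$ reaches the proof degree.

## 4. Problems of Bounded Proof Degree

Propositions 1–4 prove Theorem 2. The hidden instance appears only in the analysis, so we may use it freely in choosing detectors.

**Proposition 1.** *If every element of $\Gamma$ has order at most 2, the $\Gamma$-feedback sets of a multigraph have proof degree at most 2.*

**Proof.** Such a group is a vector space over $\mathbb F_2$. We write it additively and ignore orientations. Let $\lambda(e)$ be the label of $e$.

Remove all null loops, and keep at most one loop at each vertex. Among parallel edges keep one edge of each label, and if more than two remain, keep only two. None of this changes the concept.

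Every obstruction $O$ now induces exactly one cycle and no further edges. Indeed, $G[O]$ contains a non-null cycle, which spans $O$ by minimality. For $|O|=1$ this is the only loop. For $|O|\ge2$ there is no loop, by minimality, and this settles $|O|=2$. For $|O|\ge3$, a parallel pair would be a smaller non-null cycle. A chord would split the cycle into two shorter cycles whose labels sum to a nonzero element, so one of them would be non-null.

Given $O$, choose a linear map $\chi:\Gamma\to\mathbb F_2$ that sends the label sum of its cycle to 1. Put
$$s=\sum_{e=uv}\chi(\lambda(e))\,x_ux_v .$$
Then $s(O)=1$.

Let $X$ be a solution. All cycles of $G-X$ are null. Summing along a spanning forest therefore gives a function $\pi:V\to\mathbb F_2$, zero on $X$, with $\chi(\lambda(e))=\pi(u)+\pi(v)$ for every edge $e=uv$ of $G-X$. Let
$$q=\sum_{e=uv}\bigl(\pi(u)+\pi(v)\bigr)\,x_ux_v ,$$
summed over all edges of $G$. At an obstruction, each of its vertices $v$ contributes $\pi(v)$ twice, so $q\in I$. In $s+q$ the edges of $G-X$ cancel, so $s+q\in\langle I,X\rangle$ by Lemma 1(3). Hence $s\in\langle I,X\rangle$. □

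For odd cycle transversals, give every edge the label $1\in\mathbb F_2$. For subset feedback vertex sets, label the marked edges by linearly independent vectors and the others by 0. Marking all edges gives ordinary feedback vertex sets.

**Proposition 2.** *The feedback vertex sets of a digraph have proof degree at most 2.*

**Proof.** Discard duplicate arcs. An obstruction is spanned by a directed cycle, and any further arc within it would close a shorter cycle. So each of its vertices has exactly one out-neighbor in it. Thus, for every $v$,
$$x_v+\sum_{u\in N^+(v)}x_vx_u\in I .$$

Let $X$ be a solution, and take the vertices of $G-X$ in reverse topological order. When $v$ is reached, each out-neighbor $u$ is in $X$ or has already been treated. By induction $x_u\in\langle I,X\rangle$. Multiplying by $x_v$ and using the displayed polynomial gives $x_v\in\langle I,X\rangle$.

Hence all variables lie in $\langle I,X\rangle$, and $x_v$ is a detector for any obstruction containing $v$. □

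**Proposition 3.** *The vertex multicuts of an undirected graph, or of an acyclic digraph, have proof degree at most 4.*

**Proof.** Discard loops and duplicate edges. An obstruction $O$ induces a path from $a$ to $b$ for some request $(a,b)$. In the directed case, minimality excludes forward chords and acyclicity excludes backward ones.

Any obstruction containing both $a$ and $b$ is a path with a subpath from $a$ to $b$. In the directed case $b$ cannot come first, by acyclicity. By minimality that obstruction is itself an induced path from $a$ to $b$.

We show that $s=x_ax_b$ is a detector for $O$. Let $X$ be a solution. By Lemma 1(3) we may assume $a,b\notin X$.

In the undirected case, let $R$ be the component of $a$ in $G-X$. Let $q$ be the sum of $x_ux_v$ over the edges of $G$ with exactly one end in $R$. A path from $a$ to $b$ uses an odd number of these edges, so $s+sq\in I$. Each of them has an end in $X$, so $sq\in\langle I,X\rangle$. Hence $s\in\langle I,X\rangle$.

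In the acyclic case, for every $v\ne b$ we have
$$sx_v+\sum_{u\in N^+(v)}sx_vx_u\in I .$$
Also $sx_u\in\langle I,X\rangle$ for $u\in X$. The induction of Proposition 2 now gives $sx_v\in\langle I,X\rangle$ for every vertex $v$ of $G-X$ that cannot reach $b$ there. Taking $v=a$ gives $s\in\langle I,X\rangle$. □

**Proposition 4.** *The generating sets of a binary operation have proof degree at most 3.*

**Proof.** The complement of an obstruction is a maximal non-generating set, so it is closed under $\circ$. Thus $x_{a\circ b}(1+x_a)(1+x_b)\in I$ for all $a,b$. It follows that if $x_a$ and $x_b$ lie in $\langle I,X\rangle$, then so does $x_{a\circ b}$. When $X$ generates $V$, all variables lie in $\langle I,X\rangle$. As before, $x_v$ is a detector for any obstruction containing $v$. □

We turn to Theorem 3.

**Definition 3.** Let $B$ be a graph, let $a,b$ be distinct vertices of $B$, and let $U\subseteq V(B)\setminus\{a,b\}$. For $\ell\ge1$, form $B_\ell$ by adding new vertices $p_1,\dots,p_\ell$, the edges of the path $a,p_1,\dots,p_\ell,b$, and all edges between the new vertices and $U$. The graphs $B_1,B_2,\dots$ form a *thread family*. We call $B$ the *body*, $p_1,\dots,p_\ell$ the *thread*, and the members of $U$ the *hubs*.

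If $B$ is a path with ends $a,b$ and $U=\emptyset$, we obtain all cycles from some length on. This covers chordal, proper interval and distance-hereditary graphs, each of which is defined by excluding the long cycles and finitely many other graphs. By Lekkerkerker and Boland [14], interval graphs are defined by excluding the cycles of length at least 4, two further graphs, and two infinite families. Those two are thread families, with one hub and two hubs respectively.

The new difficulty is that obstructions of different shapes can overlap, so a monomial no longer selects obstructions of a single shape. We select them by counting.

**Lemma 2.** *Let $M$ be a power of 2, and let $g_1,\dots,g_r$ be polynomials of degree at most $e$. There is a polynomial $\mathrm{MOD}(g_1,\dots,g_r)$ of degree at most $e(M-1)$ that equals 1 exactly when the number of $g_i$ equal to 1 is divisible by $M$.*

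**Proof.** Let that number be $N$. The elementary symmetric polynomial $E_j$ of degree $2^j$ in the $g_i$ has value $\binom N{2^j}$ modulo 2. By Lucas' theorem this is the $j$-th binary digit of $N$. Take the product of $1+E_j$ over all $j$ with $2^j<M$. □

**Proof of Theorem 3.** Let $h\ge2$ bound the orders of the bodies and of the finitely many other excluded graphs. Put $m=h+3$, let $M$ be the least power of 2 greater than $19h+33$, and let
$$d=(2h+3)+(m+1)(M-1)+2 .$$
We show that the proof degree is at most $d$, a constant that depends only on $\Pi$.

Every obstruction induces one of the excluded graphs. Those with at most $2h+3$ vertices have monomial detectors. So let $O$ be larger. It induces some $B_\ell$ with $\ell>m$, and we use the names of Definition 3 for its vertices.

*The detector.* Put
$$A=V(B)\cup\{p_1,\dots,p_m\},$$
so that $|A|\le2h+3$. Let $H$ be the subgraph of $G$ induced by $p_m$, $b$, and all vertices outside $A$ whose neighborhood in $A\setminus\{p_m,b\}$ is exactly $U$. For $v\in V(H)$ let
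$$g_v=x_v\Bigl(\varepsilon_v+\sum_{u\in N_H(v)}x_u\Bigr),$$
where $\varepsilon_v=1$ for $v\in\{p_m,b\}$ and $\varepsilon_v=0$ otherwise. Call $v$ a *defect* of a set $S$ if $g_v(S)=1$. Write $H[S]$ for the subgraph of $H$ induced by $S\cap V(H)$. A set $S\supseteq A$ has no defect exactly when the vertices of odd degree in $H[S]$ are $p_m$ and $b$. Define
$$s=x_A\cdot\prod_{i=1}^{m-1}\mathrm{MOD}\bigl(x_u:u\in N_G(p_i)\setminus A\bigr)\cdot\mathrm{MOD}\bigl(g_v:v\in V(H)\bigr).$$
This has degree at most $d-2$. The vertices $p_1,\dots,p_{m-1}$ have no neighbors in $O\setminus A$, and $H[O]$ is a path from $p_m$ to $b$. Hence $s(O)=1$.

*Claim. An obstruction $O'$ with $s(O')=1$ has no defect.*

The number of defects is divisible by $M$, so it suffices to show that it is less than $M$. We may assume $|O'|\ge M$. Then $O'$ induces a member of a thread family, with thread $Q$ and hub set $U'$, say. Also $A\subseteq O'$.

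At least $m-1-h=2$ of the vertices $p_1,\dots,p_{m-1}$ lie on $Q$. Choose two. Each has fewer than $M$ neighbors in $O'$, so the middle factors of $s$ force all those neighbors into $A$. Every hub in $U'$ is adjacent to both chosen vertices, so $U'\subseteq A$. Neither $p_m$ nor $b$ has two neighbors among $p_1,\dots,p_{m-1}$. Therefore $U'$ is disjoint from $V(H)$.

Call a vertex of $Q$ *plain* if it is not an end of $Q$ and neither it nor either of its two neighbors on $Q$ belongs to $A$. At most $2+3|A|$ vertices of $Q$ are not plain. Every plain vertex has neighborhood $U'$ in $A$, so either all plain vertices belong to $H$ or none does. A plain vertex whose two neighbors on $Q$ are plain is thus either outside $H$ or of degree 2 in $H[O']$. In neither case is it a defect. Allowing also for the body of $O'$, the number of defects is at most
$$h+3(2+3|A|)\le19h+33<M .$$
This proves the claim.

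*The derivation.* Let $X$ be a solution. If $X$ meets $A$, then $s\in\langle I,X\rangle$ by Lemma 1(3). Otherwise let $R$ be the component of $p_m$ in $H-X$. We have $b\notin R$, since a shortest path from $p_m$ to $b$ in $H-X$ would, together with $A$, induce a member of the thread family of $B$ in $G-X$.

Let $q$ be the sum of $x_ux_v$ over the edges of $H$ with exactly one end in $R$. Suppose that $O'$ is an obstruction with $s(O')=1$. By the claim, $p_m$ is the only vertex of $R\cap O'$ with odd degree in $H[O']$. Summing these degrees gives $q(O')=1$. Hence $s+sq$ vanishes at every obstruction, and so lies in $I$.

Every edge counted in $q$ has an end in $X$, so $sq\in\langle I,X\rangle$. Thus $s\in\langle I,X\rangle$, and $s$ is a detector for $O$. Theorem 1 completes the proof. □

These algorithms query sets of all sizes. They therefore do not establish fixed-parameter learnability in the sense of [9], where the Teacher holds only the solutions of size $k$. We leave that question open for the problems above.

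## 5. Hiding a Formula in the Direction of an Edge

In §4 we only needed to know *which* edges an obstruction uses, and this is a quadratic function of its vertex set. We now show that the *direction* in which an induced path traverses one fixed edge can encode an arbitrary formula.

We use Barrington's theorem [3] in the following form. Let $\sigma\in S_5$ be any 5-cycle, and let $\varphi$ be a formula in variables $z_1,\dots,z_N$. There is a sequence of instructions $(i_j,\pi_{j,0},\pi_{j,1})$, $1\le j\le L$, with $\pi_{j,\beta}\in S_5$ and $L$ polynomial in the size of $\varphi$, that has this property: applying the permutations $\pi_{j,z_{i_j}}$ in order gives $\sigma$ if $\varphi(z)=1$ and the identity if $\varphi(z)=0$.

By inserting identity instructions, we may assume that $i_1,i_2,\dots$ runs repeatedly through $1,\dots,N$. We may also assume that $L\ge N\ge2$, and that $L$ depends only on $N$ and the polynomial bound on the size of $\varphi$. We take $\sigma=(1\;2\;4\;5\;3)$.

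Define a graph $G_0$ whose vertex set $V$ is the union of

$V_1=\{a_t,\ b_t:1\le t\le5\}$,

$V_2=\{v[j,\beta,t]:1\le j\le L,\ \beta\in\{0,1\},\ 1\le t\le5\}$.

Its edge set is the union of the following sets, with all indices ranging over their possible values:

$E_1=\{a_t\,v[1,\beta,t]\}$,

$E_2=\{v[j,\beta,t]\,v[j+1,\beta',\pi_{j,\beta}(t)]\}$,

$E_3=\{v[L,\beta,t]\,b_{\pi_{L,\beta}(t)}\}$,

$E_4=\{b_1b_2,\ a_2a_3,\ b_3b_4,\ a_4a_5\}$.

A *conflict* is a pair $\{v[j,0,t],v[j',1,t']\}$ with $i_j=i_{j'}$. For an assignment $z$, let $V_z$ consist of $V_1$ and all vertices $v[j,z_{i_j},t]$. A set contains no conflict if and only if it is contained in some $V_z$. Note that $V$, the conflicts and the sets $V_z$ do not depend on $\varphi$.

**Lemma 3.** *The graph $G_0[V_z]$ is a single path from $a_1$ to $b_5$. It traverses the edge $b_1b_2$ from $b_1$ to $b_2$ if $\varphi(z)=0$, and from $b_2$ to $b_1$ if $\varphi(z)=1$.*

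**Proof.** The edges of $E_1\cup E_2\cup E_3$ divide $V_z$ into five disjoint tracks. The track starting at $a_t$ ends at $b_t$ if $\varphi(z)=0$, and at $b_{\sigma(t)}$ if $\varphi(z)=1$. Write $\leadsto$ for a track and a dash for an edge of $E_4$. In the two cases the graph is, respectively,
$$a_1\leadsto b_1-b_2\leadsto a_2-a_3\leadsto b_3-b_4\leadsto a_4-a_5\leadsto b_5,$$
$$a_1\leadsto b_2-b_1\leadsto a_3-a_2\leadsto b_4-b_3\leadsto a_5-a_4\leadsto b_5.$$
□

Call $S\subseteq V$ *bad* if it contains a conflict, or if $S=V_z$ for some $z$ with $\varphi(z)=0$. Let $C_\varphi$ be the concept consisting of the sets $X$ for which $V\setminus X$ is not bad.

**Lemma 4.** *Each of the five problems in Theorem 4 has an instance on $V$, of polynomial size, whose family of solutions is $C_\varphi$.*

**Proof.** In each construction, a set $S=V\setminus X$ containing a conflict will plainly violate the requirement. So we need only examine sets $S\subseteq V_z$. On these sets nothing added for the conflicts is present.

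(a) Choose $g\in\Gamma$ with $g^2\ne1$. Give the edge $b_1b_2$ the label $g$ in that direction, and give all other edges of $G_0$ the identity label. Add an edge from $b_5$ to $a_1$ labeled $g$. Join each conflict by two parallel edges labeled $1$ and $g$.

Now $V_z$ induces a single cycle, and its proper subsets induce forests. By Lemma 3, the product along the cycle is $g^2\ne1$ if $\varphi(z)=0$, and $g^{-1}g=1$ otherwise.

(b) Give $b_1b_2$ multiplicity $c-2$, add the edges $a_1b_2$ and $b_5b_1$, and join each conflict by $c$ parallel edges.

If $\varphi(z)=0$, then $V_z$ induces a subdivision of $\theta_c$ with branch vertices $b_1,b_2$. Deleting any vertex lowers the cycle rank below $c-1$, so no proper subset has a $\theta_c$ minor. If $\varphi(z)=1$, the blocks of the induced multigraph are two cycles and a copy of $\theta_{c-2}$. A $\theta_c$ minor would have to occur in one block, and it does not.

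(c) Replace each edge of $G_0$ by two opposite arcs, except that $b_1b_2$ becomes the single arc $b_1\to b_2$. Add a marked arc $b_5\to a_1$, and join each conflict by two opposite marked arcs.

A cycle through a marked arc exists in $S$ exactly when $S$ contains a directed path from $a_1$ to $b_5$. By Lemma 3 this happens exactly when $S=V_z$ and $\varphi(z)=0$.

(d) Take the clauses expressing $u\leftrightarrow v$ for each edge $uv$ of $G_0$ other than $b_1b_2$. Add the implication $b_1\to b_2$ and the unit clauses $a_1$ and $\neg b_5$. On each conflict place all four two-literal clauses.

If $S$ contains a directed path from $a_1$ to $b_5$ in the sense of (c), the clauses on $S$ are unsatisfiable. Otherwise they are satisfied by making true exactly the variables reachable from $a_1$ within $S$, or none if $a_1\notin S$.

(e) Orient $G_0$ as in (c), without the marked arcs, and make the request $(a_1,b_5)$. For each conflict $\{u,v\}$ add an arc $u\to v$ and the request $(u,v)$.

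The only request that can have both ends in $S$ is $(a_1,b_5)$, and the argument of (c) applies. □

**Proof of Theorem 4.** Let $\mathcal A$ be a polynomial-time learner for one of the five problems. To learn $\varphi$, run $\mathcal A$ on $V$ and act as a Teacher of $C_\varphi$. This is a legitimate target by Lemma 4. We use the fact that
$$V\setminus V_z\in C_\varphi\iff\varphi(z)=1 .$$

Suppose $\mathcal A$ makes a membership query $X$. If $V\setminus X$ contains a conflict, answer no. If it equals some $V_z$, query $\varphi(z)$ and pass on the answer. Otherwise answer yes.

Suppose $\mathcal A$ presents a circuit $f$. Present the circuit $z\mapsto f(V\setminus V_z)$ to the Teacher of $\varphi$. If it is confirmed, stop. If a counterexample $z$ comes back, then $V\setminus V_z$ is a counterexample to $f$, and we give it to $\mathcal A$.

All answers given to $\mathcal A$ are correct for $C_\varphi$. So within polynomial time either we stop or $\mathcal A$ produces a circuit for $C_\varphi$, which yields one for $\varphi$. □

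**Proof of Theorem 5.** The negative cases are Theorem 4(a) and (b). The positive case for groups is Theorem 2(a). For $c=1$ the solutions are the vertex covers, whose obstructions have two vertices. For $c=2$ they are the feedback vertex sets, covered by Proposition 1. In both cases Theorem 1 applies. □

An EE+M learner yields a polynomial-time predictor with membership queries, by the sampling argument of [1]. Hence each of the three cryptographic assumptions quoted from [2] in §1 implies the hypothesis of Theorem 5.

Parts (a) and (b) of Lemma 4 use parallel edges, and we do not know whether the two dichotomies persist for simple graphs. Two other natural concepts escape both of our methods. Can the planar deletion sets of a hidden graph be learned in polynomial time? Can the vertex separators for a single request in a hidden digraph?
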